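# Variable Splitting, Soundness, and β-Steps without an Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from a small example, we exhibit sound sequent proofs whose β-steps cannot be put into any order at the given γ-multiplicity. They use variable splitting: a free variable may take different values on different branches. For Skolemized first-order sequents in negation normal form and without equality, we determine exactly which splittings are sound independently of the literals involved. The criterion takes polynomial time and makes all steps permutable. It has a strict version, based on quantifier scopes, and a liberal one. Already in the strict version, γ-multiplicity 1 suffices for theorems whose ordinary proofs need arbitrarily high multiplicity. For the strict version we also determine the price of an order. A proof with $N$ branches yields an ordinary cut-free proof with $N^{O(\log N)}$ branches, and $N^{\Omega(\log N)}$ branches can be necessary, even with atomic cuts.

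## 1 Motivation

Wirth [17] follows a formal proof of the limit theorem for sums to the point where one case analysis, made one step too early, ruins the attempt. He traces the failure to a non-permutability of β- and δ⁺-steps. He then asks whether there are further non-permutabilities, and how to find a good order for the β-steps. His proposal is to sequence them lazily: search without committing to an order, and read off the right one from the finished proof [17, §§7.2–7.4].

This presupposes that a finished proof has a right order. So do the usual soundness conditions for *variable splitting* [3, 4, 7], the technique for undoing the commitments that an order imposes on free variables. We show that soundness asks for strictly less, and we measure the difference. In the setting of §3, our results are these:

1. A splitting is sound, independently of the literals, if and only if any two branches take opposite sides of one and the same instance of a β-formula (Theorem 5). We call such splittings *separated*.
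2. With separated splittings, no order of steps can spoil a proof attempt at a given γ-multiplicity (Theorem 6).
3. Separated splittings at multiplicity 1 prove theorems for which the best order needs arbitrarily high multiplicity (Theorem 8).
4. If instances are compared on all variables in scope, a proof with $N$ branches can be turned into an ordinary one with $N^{O(\log N)}$ branches (Theorem 10). This is optimal up to the constant in the exponent (Theorem 13).

We give the example in §4, discuss it in §5, prove the theorems in §§6–7, and end with open problems in §8.

## 2 Introduction to Variable Splitting etc.

**Non-permutability.** Wirth's conflict between β and δ⁺ disappears under the δ⁺⁺-rule [17, §5.4], and likewise if we Skolemize in advance. A well-known conflict between β and γ remains. Read the sequent
$$\exists x.P(x),\quad \neg P(a)\wedge\neg P(b)$$
as a disjunction. If the β-step comes first, one γ-step on each branch suffices. If the γ-step comes first, its variable would have to be both $a$ and $b$.

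**Variable splitting** allows just that. It goes back to Bibel's splitting by need [7] and was developed by Antonsen and Waaler [3, 4]. Some restriction is necessary, since the invalid sequent
$$\exists x.(P(x)\wedge Q(x)),\quad\neg P(a),\quad\neg Q(b)$$
would otherwise be closed by $x\mapsto a$ on the left and $x\mapsto b$ on the right. The usual restriction is the acyclicity of a relation that places each β-step before the variables it splits. Antonsen and Waaler [4] liberalize this condition in analogy to the liberalized δ-rules and obtain an exponential speed-up. Our liberal version is modelled on their idea.

**Partitions without an order** are known in two other fields. Iwama [13] observed that pairwise conflicting clauses can be tested for unsatisfiability by counting. Filmus et al. [11] turned this into a propositional proof system. They simulate its proofs of size $N$ by tree-like resolution in size $2^{O(\log^3N)}$, adapting [10]. Using [2], they also separate the two systems, with sizes $2^{\tilde O(n)}$ and $2^{\tilde\Omega(n^{2-\varepsilon})}$.

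In the foundations of physics, Baumeler and Wolf [5, 6] characterize consistent classical processes without causal order by unique fixed points; see also [9]. Abbott, Mhalla, and Pocreau [1] show that such processes save queries.

Our Lemma 4 is Iwama's counting argument. The function $\lambda$ of §4 is the process of Araújo, Feix, Baumeler, and Wolf [5], and Lemma 7 follows [1]. To our knowledge, these ideas have not been applied to variable splitting before.

## 3 Background Required for the Example Proof

We work in classical first-order logic without equality, with at least one constant. Formulas are in negation normal form, and their δ-quantifiers have been removed by Skolemization. They are thus built from literals by $\vee$, $\wedge$, and $\exists$. A *sequent* is a disjunctive list of formulas. The sequent to be proved has no free variables.

### 3.1 Ordinary Proofs

Trees grow downwards by the rules
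$$\alpha:\ \frac{\Gamma,\ A\vee B}{\Gamma,\ A,\ B}\qquad
\beta:\ \frac{\Gamma,\ B_0\wedge B_1}{\Gamma,\ B_0\ \mid\ \Gamma,\ B_1}\qquad
\gamma:\ \frac{\Gamma,\ \exists x.A}{\Gamma,\ \exists x.A,\ A\{x\mapsto t\}}$$
where $t$ is a ground term. An *axiom* is a sequent containing two complementary literals. An *ordinary proof* is a finite derivation whose leaves are axioms. A closed free-variable proof becomes an ordinary one under a ground closing substitution.

The *size* of a proof is its number of branches. Its *multiplicity* is the largest number of times that one occurrence of a γ-formula is expanded on one branch.

### 3.2 Splittings

Obtain $\Gamma^m$ from $\Gamma$ by replacing, from the inside out, each $\exists x.A$ with the disjunction of $m$ copies of it. Then rename so that different quantifiers bind different variables. This is the indexed formula tree of multiplicity $m$ (cf. [16]), and it is equivalent to $\Gamma$. Its subformula occurrences are *positions*, and its conjunctions are *β-positions*.

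A *tree* for $\Gamma^m$ is a finite derivation from $\Gamma^m$ by α-steps, β-steps, and γ-steps that simply replace $\exists x.A$ with $A$. Each formula in it is a position, and each position is expanded at most once on each branch.

A *splitting* of a tree assigns to each branch $p$ a ground substitution $\sigma_p$ for the variables of $\Gamma^m$. It is *closing* if each $\sigma_p$ turns the leaf of $p$ into an axiom.

### 3.3 Keys and Separation

The *strict key* of a β-position $b$ is the set of variables bound above $b$.

A variable is *critical* for a β-position if it is free in both conjuncts. The *liberal key* of $b$ is the set of variables free in $b$ that are critical for $b$ or for a β-position above $b$. It is a subset of the strict key. We write $K(b)$ for the key in whichever version has been chosen.

**Definition 1 (Separation).** A *question* is a pair $(b,\tau)$, where $b$ is a β-position and $\tau$ is a ground substitution on $K(b)$. It has two opposite *answers*, $(b,\tau,0)$ and $(b,\tau,1)$.

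For a branch $p$, let $\mathrm{Ans}(p)$ consist of the answers $(b,\sigma_p|_{K(b)},i)$ such that $p$ takes the conjunct $B_i$ of $b$.

A splitting is *separated* if, for any two branches $p\ne q$, some answer in $\mathrm{Ans}(p)$ is opposite to one in $\mathrm{Ans}(q)$. A *split proof* of $\Gamma$ at multiplicity $m$ is a tree for $\Gamma^m$ with a closing, separated splitting. It is *strict* or *liberal* according to the keys used.

The β-step that separates $p$ and $q$ need not be the one at which they part in the tree. Separation can be checked in polynomial time by comparing all pairs of branches. Every strict split proof is also a liberal one.

## 4 The Example Proof: Three β-Steps, None of Them First

### 4.1 The Theorem to Be Proved

Let $w=(w_1,\dots,w_n)$, where each $w_i$ maps $\{0,1\}^n$ to constants. Call $w$ *separating* if
$$\text{for all } v\ne v' \text{ there is an } i \text{ with } v_i\ne v'_i \text{ and } w_i(v)=w_i(v').$$

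Our example has $n=3$ and
$$\lambda_1(v)=(1-v_2)v_3,\qquad \lambda_2(v)=(1-v_3)v_1,\qquad \lambda_3(v)=(1-v_1)v_2 .$$

| $v$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $\lambda(v)$ | 000 | 100 | 001 | 001 | 010 | 100 | 010 | 000 |

This $\lambda$ is separating:

- If $v,v'$ differ only at $i$, use that $\lambda_i$ does not depend on $v_i$.
- If they differ in two places, assume by cyclic symmetry that these are 1 and 2. For $v_3=0$, $\lambda_1$ vanishes on both vectors. For $v_3=1$, $\lambda_2$ does.
- If they differ everywhere, some $\lambda_i$ vanishes on both, because $\lambda(v)$ and $\lambda(v')$ each contain at most one 1.

Regard $0$, $1$, and the vectors $v$ as constants. The sequent $\Gamma_w$ consists of the following formulas, for all $i\le n$ and $v\in\{0,1\}^n$:
$$\begin{aligned}
E_i:&\quad \exists x_i.\big(\exists z.(T_i(z,x_i,0)\wedge\neg Q_i(z))\ \wedge\ \exists z.(T_i(z,x_i,1)\wedge\neg Q_i(z))\big),\\
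\text{facts}:&\quad \neg T_i(v,w_i(v),v_i),\\
\text{goal}:&\quad \exists z.(Q_1(z)\wedge\dots\wedge Q_n(z)).
\end{aligned}$$

### 4.2 Expanding and Closing the Tree

Apply a γ-step and a β-step to each $E_i$. This gives one branch for each vector $v$ of chosen sides. On all continuations of branch $v$, map $x_i$ to $w_i(v)$ and every copy of $z$ to $v$.

For each $i$ in turn, expand the chosen conjunct of $E_i$. The left child contains $T_i(v,w_i(v),v_i)$ and is closed by a fact. The right child receives $\neg Q_i(v)$. After $n$ rounds, expand the goal. Each of its branches contains some $Q_i(v)$ and is closed.

Let $w$ be separating. Continuations of different vectors are separated at the outer β-position of some $E_i$, whose strict key is $\{x_i\}$. Continuations of the same vector have the same substitution, so they are separated where they part. Hence **$\Gamma_w$ has a strict split proof at multiplicity 1.**

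### 4.3 Every Order Fails

For $w=\lambda$, the value of each $x_i$ depends on both of the other β-steps. Could an ordinary proof at multiplicity 1 succeed with different terms?

Consider an opponent who builds partial functions $f_1,\dots,f_n$ from ground terms to $\{0,1\}$ in response to two kinds of moves. After a *request* $(i,t)$, the value $f_i(t)$ must be defined. After a *guess* $v$, some $f_i(w_i(v))$ must be defined and different from $v_i$.

**Lemma 2.** *If the opponent can survive every play with at most $m$ guesses and at most $m$ requests for each $i$, then $\Gamma_w$ has no ordinary proof of multiplicity at most $m$.*

*Proof.* Walk down a supposed proof as follows.

- A γ-step on $E_i$ with term $t$ is a request $(i,t)$. When the resulting conjunction is expanded, take side $f_i(t)$.
- At a β-step on $T_i(s,t,j)\wedge\neg Q_i(s)$, go right if $\neg T_i(s,t,j)$ is a fact, and left otherwise.
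- A γ-step on the goal with a vector $v$ is a guess. Steer towards a conjunct $Q_i(v)$ with $f_i(w_i(v))\ne v_i$. For any other term, steer towards the first conjunct.

On this branch, no positive $T$-literal is complementary to a fact. A literal $\neg Q_i(s)$ appears only if $s$ is a vector $v$ with $f_i(w_i(v))=v_i$, and then $Q_i(v)$ does not appear. So the leaf is not an axiom. ∎

For $\lambda$ and $m=1$, the opponent survives. At the first request $(i,t)$, he picks $v^*$ with $\lambda_i(v^*)\ne t$. Until the guess, he answers a request for $j$ with $v_j^*$.

Let $v$ be the guess. If some $f_j(\lambda_j(v))$ is undefined, he sets it to $1-v_j$. Otherwise all three values have been requested, so $\lambda_i(v)=t$ and $v\ne v^*$. Then $f_j(\lambda_j(v))=v_j^*\ne v_j$ for some $j$. After the guess, any answers will do. Thus **$\Gamma_\lambda$ has no ordinary proof of multiplicity 1.**

## 5 Discussion

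### 5.1 Orders Are a Special Case

**Lemma 3.** *An ordinary proof of multiplicity at most $m$ yields a strict split proof at multiplicity $m$ of the same size.*

*Proof.* On each branch $p$, let the $j$-th expansion of a γ-formula use its $j$-th copy, and let $\sigma_p$ map the variable of this copy to the term used. Two branches part at a β-step. All variables in its strict key were instantiated before this step, so both branches give them the same values. ∎

An order found afterwards gives separation, too. Suppose the β-positions can be linearly ordered so that two branches through $b$ agree on $K(b)$ unless they take opposite sides of an earlier position. Then any two branches are separated at the earliest position where they take opposite sides.

### 5.2 What Should Soundness Mean?

It is not enough that $\Gamma_\lambda$ happens to be valid. A condition on splittings has to be right whatever the literals are.

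A *refilling* of $\Gamma^m$ is a sequent without free variables obtained by replacing literals with other literals and by adding literals as disjuncts, either to positions or to the sequent itself. No key may change. A tree for $\Gamma^m$ is also a tree for each refilling, if added disjuncts are split off by α-steps as soon as they appear.

We call a splitting *sound* if every refilling for which it is closing is valid. Consider an admissibility test that sees only the nesting of quantifiers and conjunctions, the keys, the β- and γ-steps, and the substitutions. If it accepts a splitting that is not sound in this sense, the calculus proves an invalid sequent.

## 6 Proof of Soundness, Maximality, and Permutability

### 6.1 Counting Branches

A *choice function* is a set containing exactly one answer to each question.

**Lemma 4.** *A splitting is separated if and only if every choice function contains $\mathrm{Ans}(p)$ for some branch $p$. In that case $p$ is unique.*

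*Proof.* Answer the finitely many questions occurring in the tree independently and uniformly at random. If $p$ has $d(p)$ β-steps, they concern different questions. So all of $\mathrm{Ans}(p)$ is chosen with probability $2^{-d(p)}$. As each β-step has two children, $\sum_p2^{-d(p)}=1$.

In a finite uniform space, events whose probabilities sum to 1 cover the space if and only if they are pairwise disjoint. The events of $p$ and $q$ are disjoint if and only if $\mathrm{Ans}(p)$ and $\mathrm{Ans}(q)$ contain opposite answers. ∎

### 6.2 The Exact Criterion

**Theorem 5.** *For strict keys, and also for liberal keys, a splitting is sound in the sense of §5.2 if and only if it is separated. In particular, every sequent with a split proof is valid.*

*Proof. Separated implies sound.* Let a structure falsify a refilling. In either version, the splitting is separated for the liberal keys of this refilling, so we use these keys.

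For a position $u$, let $C(u)$ consist of the variables free in $u$ that are critical for a β-position strictly above $u$. Let $\hat u$ be $u$ with all its other free variables existentially quantified. For $b=B_0\wedge B_1$, the key $K(b)$ is $C(b)$ together with the critical variables of $b$. The set $C(B_i)$ consists of the members of $K(b)$ that are free in $B_i$.

We can therefore define a choice function by answering $(b,\tau)$ with 0 if $\hat B_0$ is false under $\tau$, and with 1 otherwise. By Lemma 4, it contains some $\mathrm{Ans}(p)$. We show that $\hat u$ is false under $\sigma_p$ for every position $u$ on $p$.

This holds at the root. It is preserved by α-steps, since $\widehat{A\vee B}$ is equivalent to $\hat A\vee\hat B$. It is preserved by γ-steps, since $\widehat{\exists x.A}$ is equivalent to $\hat A$.

Now let $\hat b$ be false under $\sigma_p$. Then so is $\exists\vec y.(B_0\wedge B_1)$, where $\vec y$ lists the free variables of $b$ outside $K(b)$. None of these is free in both conjuncts, so this formula is equivalent to $\hat B_0\wedge\hat B_1$. By the definition of the choice function, $p$ takes a side $i$ with $\hat B_i$ false.

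Hence all literals at the leaf of $p$ are false under $\sigma_p$, and the splitting is not closing.

*Sound implies separated.* Suppose the splitting is not separated. By Lemma 4, some choice function $\chi$ contains no $\mathrm{Ans}(p)$.

Replace each literal with an atom that has a new predicate symbol and the same variables. For each β-position $b$ and each $i\in\{0,1\}$, add to the conjunct $B_i$ a disjunct $P_b^i(\vec x)$. Here $P_b^i$ is new and $\vec x$ lists $K(b)$.

Strict keys are unchanged. In the liberal version, $K(b)$ was already free in $b$, so no old position gains a free variable. The critical variables of $b$ become $K(b)$. Each of them was critical for $b$ or above $b$ before, so liberal keys are unchanged as well.

Take the ground terms as the universe. Make the atoms that replaced the literals false for all arguments. Make $P_b^i(\vec x)\tau$ false exactly if $(b,\tau,i)\in\chi$. By induction, every old position is false under every ground substitution: at a β-position, the conjunct chosen by $\chi$ is false.

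Each branch $p$ has an answer $(b,\tau,i)\notin\chi$. Under $\sigma_p$, its leaf therefore contains the true ground atom $P_b^i(\vec x)\tau$. Add the negation of this atom to the root sequent, for each $p$. The resulting refilling is still false, and the splitting is closing for it. ∎

### 6.3 No Bad Turns

**Theorem 6.** *Take a strict or liberal split proof, a node $s$ in it, and any derivation $U$ from the sequent at $s$. The subtree at $s$ can be replaced with an extension of $U$ so that the result is again a split proof, of the same kind and at the same multiplicity. The branches outside this subtree keep their substitutions.*

*Proof.* Expand a leaf of a split proof and let the new branches inherit its substitution. Axioms remain axioms, old separations persist, and two new branches are separated where they part. We may thus assume that the subtree at $s$ is expanded down to literals. Extend $U$ down to literals, too.

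In both subtrees, the branches correspond bijectively to the *paths* through $s$. These are the ways of choosing a side for exactly those β-positions of $s$ that lie in no rejected conjunct. A path determines the leaf of its branch and the set of sides taken. Transfer the substitutions along the two bijections. Neither the instantiated leaves nor the sets $\mathrm{Ans}(p)$ change. ∎

Take $s$ to be the root and recall Lemma 3. If any order of steps yields an ordinary proof of multiplicity $m$, then every tree for $\Gamma^m$ can be completed to a split proof.

## 7 Proof of the Bounds on the Price of an Order

### 7.1 Multiplicity

Let $w$ be separating. By the count in Lemma 4, any total functions $f_1,\dots,f_n$ have exactly one *fixed point*, a vector $v$ with $f_i(w_i(v))=v_i$ for all $i$.

We define $w^k$ with $3^k$ components. Let $w^0$ be constant. For three blocks $v^1,v^2,v^3$ with parities $u=(u_1,u_2,u_3)$, put
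$$w^{k+1}_{(j,i)}(v^1,v^2,v^3)=\big(\lambda_j(u),\,w^k_i(v^j)\big),$$
regarding the pair as a constant.

Each $w^k$ is separating. Indeed, two different vectors differ in a block $j$ for which they have the same value $\lambda_j(u)$. This is trivial if their parity vectors agree, and otherwise it holds because $\lambda$ is separating. Now apply the induction hypothesis to that block.

**Lemma 7.** *For $w^k$, the opponent can answer $4^k-1$ requests so that both parities of the fixed point remain possible.*

*Proof.* The case $k=0$ is trivial. The game for $w^{k+1}$ consists of six disjoint games for $w^k$, one for each block $j$ and first component $a\in\{0,1\}$. Let $g_j(a)$ be the parity of the fixed point in game $(j,a)$. The parity vector of the overall fixed point is then the fixed point of $g_1,g_2,g_3$ for $\lambda$.

In each of the six games, the opponent uses the induction hypothesis until its $4^k$-th request. He then commits to total functions for that game, with the parity of his choice. He has to commit at most three times. He always chooses parity 0, with one exception: if all three commitments have $a=0$, the third gets parity 1.

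In the exceptional case, say $g_3(0)=1$. The fixed point for $\lambda$ is $(g_1(1),0,1)$, and $g_1(1)$ is still free. Otherwise some $g_j(0)$ is free. Setting all other free values to 0 makes the overall parity equal to $g_j(0)$. ∎

**Theorem 8.** *For every $k$ there is a sequent that has a strict split proof at multiplicity 1, while each of its ordinary proofs has multiplicity at least $4^k/(2\cdot3^k+1)$.*

*Proof.* Double the components of $w^k$. For $l\in\{1,2\}$, put $w_{(i,l)}(v)=w_i^k(u)$, where $u_i=v_{(i,1)}\oplus v_{(i,2)}$. This $w$ is separating, by the same case distinction as above. So §4.2 gives the split proof of $\Gamma_w$.

The opponent always defines $f_{(i,1)}(t)$ and $f_{(i,2)}(t)$ together. Their sum modulo 2 is the answer to the request $(i,t)$ according to Lemma 7.

Consider a guess $v$, with $u$ as above. If the pair at $(i,w_i^k(u))$ is undefined for some $i$, he treats the guess as a request for it. Two pairs have the prescribed sum, and he chooses one different from $(v_{(i,1)},v_{(i,2)})$. If all these pairs are defined, they cannot all agree with $v$. Otherwise $u$ would be the fixed point for $w^k$ under every completion, contrary to Lemma 7.

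He thus survives $4^k-1$ moves. By Lemma 2, an ordinary proof of multiplicity $m$ requires $(2\cdot3^k+1)m\ge4^k$. ∎

### 7.2 Finding an Order

We now use strict keys. Suppose that $b'$ is the nearest β-position above $b$, and that $b$ lies in its conjunct $i$. The *parent* of the question $(b,\tau)$, and of both its answers, is the answer $(b',\tau|_{K(b')},i)$. Every set $\mathrm{Ans}(p)$ is closed under parents.

A cut-free proof reaches a question only through its parent. A useful question may therefore lie behind many β-steps, each of which opens another branch. The following lemma pays for these branches, however deep the nesting is. Its first step refines the search for a short term in [10, 11, 12].

**Lemma 9.** *For a strict split proof of size $N$, there is a decision tree with at most $(eN)^{\lceil7\ln N\rceil}$ leaves that asks each question only after receiving its parent, if any, and that at each leaf has received all of some $\mathrm{Ans}(p)$.*

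*Proof.* Put $W=\lceil7\ln N\rceil$. Let $\rho$ be the set of answers received so far. Call $p$ a *survivor* if $\mathrm{Ans}(p)$ contains no answer opposite to one in $\rho$, and call $\mathrm{Ans}(p)\setminus\rho$ its *rest*. By Lemma 4, every way of answering the remaining questions contains exactly one rest.

We show by induction on the number $n$ of survivors that
$$\Phi(n)=\exp\Big(W\sum_{j=1}^{n-1}\frac1j\Big)$$
leaves suffice. This proves the lemma, as $\Phi(N)\le(eN)^W$.

If $n=1$, the only rest is empty, and we are done. Let $n\ge2$, and give each survivor the weight $W/(n-1)$. For an answer $a$ to a remaining question, let $\bar a$ be its opposite. Let $\omega(a)$ be the total weight of the survivors whose rests contain $a$.

*Step 1: choosing a survivor.* Put
$$h(a)=\big(\omega(a)+\omega(\bar a)+2\big)\,e^{-\omega(a)}.$$
We claim that $e^{-h(a)/4}+e^{-h(\bar a)/4}\ge1$. Assume $\omega(a)\ge\omega(\bar a)$, and put $t=(\omega(a)+\omega(\bar a)+2)/4$. Then $\omega(a)\ge2t-1$. Since $t\le e^{t-1}$, we get
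$$h(a)/4\le te^{1-2t}\le e^{-t}\qquad\text{and}\qquad h(\bar a)/4\le t.$$
The sum in the claim is thus at least $(1-e^{-t})+e^{-t}=1$.

We can therefore answer the remaining questions independently at random so that each $a$ has probability at most $e^{-h(a)/4}$. Some rest $R$ is then obtained with probability at least $1/n$. For this rest,
$$\sum_{a\in R}h(a)\le4\ln n\le\tfrac47W. \tag{1}$$

*Step 2: choosing a part of $R$.* Assign each of the other $n-1$ survivors to one $a\in R$ such that its rest contains $\bar a$. Let $k(a)$ be the weight assigned to $a$. Then $\sum_{a\in R}k(a)=W$ and $k(a)\le\omega(\bar a)$.

The parent relation makes $R$ a forest. A survivor assigned to a proper descendant $a'$ of $a$ contains the opposite of $a'$, which has the same parent as $a'$. By closure under parents, this survivor contains $a$. Hence the weight assigned to $a$ and all its descendants is at most $\omega(\bar a)+\omega(a)$.

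List $R$ in preorder, and divide $[0,W)$ into consecutive half-open intervals of the lengths $k(a)$. The intervals of $a$ and its descendants together form an interval $J(a)$ of length at most $\omega(a)+\omega(\bar a)$. For $j=0,\dots,W-1$, put
$$S_j=\{a\in R:\ J(a)\cap[j,j+1)\ne\emptyset\}.$$
Each $S_j\cup\rho$ is closed under parents. The weight assigned to $S_j$ is at least 1, because the intervals of its members cover $[j,j+1)$. Each $a$ lies in at most $\omega(a)+\omega(\bar a)+2$ of these $W$ sets. By (1), one of them, say $S$, satisfies
$$\sum_{a\in S}e^{-\omega(a)}\le\tfrac47 .$$

*Step 3: asking.* Ask the questions of $S$ in preorder, stopping at the first answer that is not in $S$. Receiving $\bar a$ instead of $a$ eliminates survivors of weight at least $\omega(a)>0$. Receiving all of $S$ eliminates weight at least 1.

If $r$ survivors are eliminated, then $r\le n-1$ and $\Phi(n-r)\le\Phi(n)\,e^{-rW/(n-1)}$. By induction, the total number of leaves is at most
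$$\Phi(n)\Big(\sum_{a\in S}e^{-\omega(a)}+e^{-1}\Big)\le\Phi(n)\Big(\frac47+\frac1e\Big)<\Phi(n).\qquad∎$$

**Theorem 10.** *If $\Gamma$ has a strict split proof of size $N$, at any multiplicity, then it has an ordinary proof of size at most $(eN)^{\lceil7\ln N\rceil}$.*

*Proof.* An *instance* is a position on a branch $p$, together with the restriction of $\sigma_p$ to the variables bound above it. There are finitely many instances, and each denotes a ground instance of a subformula of $\Gamma$. Call an instance *available* if no β-position lies above it, or if the answer leading to it from the nearest such position has been received.

Starting from $\Gamma$, follow the decision tree of Lemma 9. At each node, generate all newly available instances by α- and γ-steps. This is possible because the ordinary γ-rule keeps its principal formula, and it creates no branches.

The parent of the next question, if any, has been received. Its conjunction is therefore in the sequent, and we ask the question by a β-step. At a leaf, all of some $\mathrm{Ans}(p)$ has been received. The literals of the leaf of $p$, instantiated by $\sigma_p$, are then present, so we have an axiom. ∎

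### 7.3 No Better Order Exists

We alternate conjunctions and disjunctions, as in [2, 14]. The alternatives of a disjunction are made exclusive by a tournament, as in the sink function of [8]. The fan-ins grow so fast that all levels together lose only a constant factor in the exponent.

A *marked tree* is a decision tree over Boolean variables, with no variable asked twice on a branch, in which each branch marks each of its variables as *real* or *dummy*. It is *separated* if any two branches give opposite values to a variable that has the same mark on both.

A *gadget* is a separated marked tree with at least two distinguished branches, called *good*. We require that all dummy variables of a good branch have value 0, and that the all-0 branch is not good. We write $L$ for the number of branches and $M$ for the number of good ones.

Hardness is measured by the game of Pudlák and Impagliazzo [15]. A questioner asks for the values of unassigned variables. A delayer either gives the value, or lets the questioner choose it and scores a point. A good branch is *alive* if the values of its real variables do not contradict the values given so far. A gadget is *$(c,\mu)$-hard* if the delayer has a strategy that keeps at least $\mu$ good branches alive whenever his score is at most $c$. Here $c,\mu\ge1$ are integers.

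**Lemma 11.** *From a $(c,\mu)$-hard gadget $G$ and an integer $a\ge3$, one obtains a gadget $\mathrm{AND}(G,a)$ with $M^a$ good branches and at most $LM^a$ branches. It is $((a-2)c,\mu^2)$-hard.*

*Proof.* Run $a$ copies of $G$ on disjoint variables, one after the other, stopping at the first result that is not good. Keep all marks. A branch is good if all $a$ results are good. Two branches are separated in the first copy in which they differ. There are at most $L(1+M+\dots+M^{a-1})\le LM^a$ branches.

In each copy, the delayer follows his strategy until he has scored $c$ there. He then selects a good branch of that copy which is alive, and answers in accordance with it without scoring. At total score at most $(a-2)c$, at least two copies are below $c$. Each of them has at least $\mu$ good branches alive, and every other copy has at least one. ∎

**Lemma 12.** *From a $(c,\mu)$-hard gadget $G$ and an integer $r\ge2$ with $rc<\mu$, one obtains a gadget $\mathrm{OR}(G,r)$ with $rM$ good branches and at most $(rML)^r$ branches. It is $(rc,\mu-rc)$-hard.*

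*Proof.* Take copies $G_1,\dots,G_r$ on disjoint variables. For each unordered pair of good branches $p,q$ from different copies, take a new variable $y_{pq}$ whose value declares one of the two the winner.

The tree has stages $i=1,\dots,r$. In stage $i$, run $G_i$. If the result is a good branch $p$, go through the variables $y_{pq}$, asking those not yet asked, until $p$ loses. If $p$ wins against all $q$, the branch *stops* in stage $i$. In all other cases, go on to the next stage, if there is one. A stage has at most $L((r-1)M+1)\le rML$ outcomes, which gives the bound on the number of branches.

On a branch that stops in stage $i$, mark all variables of $G_1,\dots,G_{i-1}$ as dummy. All other variables of the copies keep their marks, and the $y_{pq}$ are real. A branch is good if it stops and its runs in all earlier stages are all-0. Such runs are not good, so they ask no $y$-variable. Thus each good branch of a copy gives exactly one good branch of the new tree, and the two requirements on good branches hold.

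For separation there are three cases.

- Both branches stop in the same stage, or neither stops. Consider the variable at which they part. If it is a $y$-variable, or lies in a copy that has been made dummy, it has the same mark on both. Otherwise the branches have different runs in a copy that keeps its marks on both, and these runs are separated.
- They stop in different stages, with results $p$ and $q$. Then $y_{pq}$ separates them.
- One stops in stage $i$ with result $p$, and the other does not stop. If the second has a different run of $G_i$, the two runs are separated. If it also has the run $p$, it contains a lost match $y_{pq}$, which separates the branches.

The delayer follows his strategy in each copy and lets the questioner choose every $y_{pq}$. At total score at most $rc$, some copy has score at most $c$, and so has at least $\mu$ good branches alive. At most $rc$ matches have been decided, and each rules out only its loser. ∎

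An *atomic cut* reduces $\Gamma$ to $\Gamma,A$ and $\Gamma,\neg A$, for a ground atom $A$.

**Theorem 13.** *There is an $\varepsilon>0$ such that, for infinitely many $N$, some sequent has a strict split proof of size $N$ at multiplicity 1, while each of its ordinary proofs, even with atomic cuts, has size at least $N^{\varepsilon\log_2N}$.*

*Proof. The gadgets.* Let $G_1$ be the complete tree on 10 real variables, with all branches good except the all-0 one. It is $(1,511)$-hard: the delayer always lets the questioner choose. For $k\ge2$, put
$$G_k=\mathrm{OR}\big(\mathrm{AND}(G_{k-1},2^k),\,4^k\big).$$
Put $A_1=1$ and $A_k=2^kA_{k-1}$. Let $s_k$ and $\ell_k$ be the binary logarithms of the numbers of good branches and of all branches of $G_k$. Lemmas 11 and 12 give
$$s_k=2^ks_{k-1}+2k,\qquad \ell_k\le4^k(\ell_{k-1}+2s_k),$$
and $(c_k,\mu_k)$-hardness with
$$c_k=4^k(2^k-2)\,c_{k-1},\qquad \mu_k=\mu_{k-1}^2-c_k .$$

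Divide the first three recurrences by $A_k$, $A_k^2$, and $A_k^3$, respectively. We obtain
$$\frac{s_k}{A_k}\le10+\sum_{j\ge2}\frac{2j}{A_j}\le12,\qquad
\frac{\ell_k}{A_k^2}\le10+24\sum_{j\ge2}\frac{2^j}{A_{j-1}}\le178,$$
$$\frac14\le\frac{c_k}{A_k^3}=\prod_{j=1}^{k-1}(1-2^{-j})\le1 .$$

Moreover, $\mu_k\ge16A_{k+1}^2$, so the hypothesis of Lemma 12 is always met. This holds for $k=1$. For $k\ge2$ we have $A_{k+1}\le2A_k^2$, and by induction
$$\mu_k\ge256A_k^4-A_k^3\ge64A_k^4\ge16A_{k+1}^2 .$$

Fix $k\ge2$, and put $A=A_k$ and $G=\mathrm{AND}(G_k,A)$. This gadget has $L\le2^{190A^2}$ branches. It is $(c,2)$-hard for $c=(A-2)c_k\ge A^4/8$.

*The sequent and its split proof.* For each Boolean variable $z$ of $G$, take the formula
$$\exists x_z.\big(P_z(x_z)\wedge\neg P_z(x_z)\big).$$
Asking $z$ means applying a γ-step and a β-step to it, where the left side stands for the value 0. On branch $p$, map $x_z$ to the constant $\mathsf{real}$ or $\mathsf{dummy}$ according to its mark. Let $D_p$ be the right-nested conjunction of the complements of the instantiated literals on $p$. There are at least ten of these. Add all $D_p$ to the sequent.

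Expanding $D_p$ at the end of $p$ closes that branch. The result is a strict split proof at multiplicity 1. A branch of $G$ asks fewer than $L$ variables, so the size is $N\le L^2\le2^{380A^2}$.

*The lower bound.* Take an ordinary proof with atomic cuts. Identify $z$ with the atom $P_z(\mathsf{real})$, and make all other ground atoms false. The questioner walks down the proof, asking for values when he needs them.

At a cut or β-step, the new formula in the left child is a literal. He evaluates it and goes left if it is false. Otherwise he turns to the right child. If its new formula is a literal, he evaluates this, too, and halts if it is true. If he does not halt, he continues from the right child.

All literals in the sequents he enters are false. He therefore reaches no axiom, and must halt. When he halts, all conjuncts of some $D_p$ are known to be true. In particular, the dummy variables of $p$ have value 0. So have those of any good branch $q\ne p$, which must thus be separated from $p$ by a real variable. Hence at most one good branch is alive, and the delayer has scored more than $c$.

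Against the delayer's strategy, the first $c$ choices of the questioner give $2^c$ different plays. These halt at different β-steps: after the first differing value, two walks enter different children, or one of them halts. So the proof has size at least
$$2^c\ge2^{A^4/8}\ge N^{\varepsilon\log_2N},\qquad \varepsilon=\frac1{8\cdot380^2}.$$
By Theorem 10, $N$ tends to infinity with $k$. ∎

The same bounds hold in the propositional setting of [11]. The clauses $\neg D_p$ conflict pairwise and are unsatisfiable by Lemma 4. A tree-like resolution refutation of them is a decision tree that finds a true $D_p$, so it needs $L^{\Omega(\log L)}$ leaves. Conversely, the proof of Lemma 9 uses only that the sets of answers partition the choice functions and are closed under parents. It therefore applies to every unsatisfiable set of pairwise conflicting clauses. This closes the gap between the bounds of [11] quoted in §2.

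## 8 Conclusion

Separation is exactly what makes a splitting sound, given the keys. It leaves several problems open, which we list from theoretical to practical.

### 8.1 Multiplicity?

For sequents with $n$ quantifiers, Theorem 8 gives a gap of order $n^{\log_3(4/3)}$ between split and ordinary multiplicity. How large can the gap be?

### 8.2 Still More Liberal Conditions?

Theorem 5 concerns tests that know the literals only through the keys. A test that sees which literal contains which variable has more information. Is exact soundness still decidable in polynomial time for such tests?

We also claim no analogue of Theorem 10 for liberal keys. There a question may be reached through many parents, and the exponential speed-up in [4] suggests that none exists.

### 8.3 Search?

Separation is a conjunction, over pairs of branches, of disjunctions of unification problems. Checking a solution is easy. We do not know how well this constraint can be maintained during a connection-driven search.

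### 8.4 Lazy Sequencing

Wirth's lazy sequencing can be carried out in full: with separated splittings, no early step needs to be taken back. The finished proof, however, may admit no order at its own multiplicity. If a mathematician wants to read a strict split proof as nested case analyses, this can always be arranged, and the worst-case price is $N^{\Theta(\log N)}$ branches.

## References

[1] A. A. Abbott, M. Mhalla, P. Pocreau (2025). *Classical and Quantum Query Complexity of Boolean Functions under Indefinite Causal Order.* arXiv:2506.05187.

[2] A. Ambainis, M. Kokainis, R. Kothari (2016). *Nearly Optimal Separations between Communication (or Query) Complexity and Partitions.* CCC 2016.

[3] R. Antonsen (2004). *Uniform Variable Splitting.* IJCAR 2004 Doctoral Programme, CEUR Workshop Proceedings 106.

[4] R. Antonsen, A. Waaler (2007). *Liberalized Variable Splitting.* J. Automated Reasoning 38.

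[5] Ä. Baumeler, S. Wolf (2016). *The Space of Logically Consistent Classical Processes without Causal Order.* New J. Physics 18. arXiv:1507.01714.

[6] Ä. Baumeler, S. Wolf (2016). *Device-Independent Test of Causal Order and Relations to Fixed-Points.* New J. Physics 18. arXiv:1511.05444.

[7] W. Bibel (1987). *Automated Theorem Proving.* 2nd ed., Vieweg.

[8] A. Chattopadhyay, N. S. Mande, S. Sherif (2019). *The Log-Approximate-Rank Conjecture Is False.* STOC 2019.

[9] H. Dourdent et al. (2025). *Paradox-Free Classical Non-Causality and Unambiguous Non-Locality without Entanglement Are Equivalent.* arXiv:2512.23599.

[10] A. Ehrenfeucht, D. Haussler (1989). *Learning Decision Trees from Random Examples.* Information and Computation 82.

[11] Y. Filmus, E. A. Hirsch, A. Riazanov, A. Smal, M. Vinyals (2024). *Proving Unsatisfiability with Hitting Formulas.* ITCS 2024. arXiv:2302.06241.

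[12] M. L. Fredman, L. Khachiyan (1996). *On the Complexity of Dualization of Monotone Disjunctive Normal Forms.* J. Algorithms 21.

[13] K. Iwama (1989). *CNF-Satisfiability Test by Counting and Polynomial Average Time.* SIAM J. Computing 18.

[14] S. Jukna, A. Razborov, P. Savický, I. Wegener (1999). *On P versus NP ∩ co-NP for Decision Trees and Read-Once Branching Programs.* Computational Complexity 8.

[15] P. Pudlák, R. Impagliazzo (2000). *A Lower Bound for DLL Algorithms for k-SAT.* SODA 2000.

[16] L. A. Wallen (1990). *Automated Proof Search in Non-Classical Logics.* MIT Press.

[17] C.-P. Wirth (2006). *lim+, δ⁺, and Non-Permutability of β-Steps.* SEKI-Report SR-2005-01. arXiv:0902.3635.
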